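\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib,booktabs}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\trans}{^{\top}}
\newcommand{\grad}{\nabla}
\newcommand{\hess}{\nabla^2}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\err}{\mathbf{p}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
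\newcommand{\gap}{\mathscr{G}}
\newcommand{\utime}{\mathscr{T}}
\newcommand{\uspace}{\mathscr{S}}
\newcommand{\Vol}{\mathrm{Vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\textbf{On the Repelling Radius of a Saddle Point:\\ Gaps, Volumes, and Stuck Regions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient descent (GD) is expected to move away from a strict saddle point for as long as the Hessian stays close to its value there. The analysis of \citet{jin2019} confirms this inside a ball whose radius shrinks logarithmically with the dimension $d$ and the failure probability. We determine how far that ball can be enlarged. For every Hessian we find, up to an absolute constant, the largest radius that almost every GD trajectory is guaranteed to leave. It is an explicit function of the gaps and partial sums of the eigenvalues, and in the worst case it is of order $1/d$. Beyond it, an open set of trajectories can be trapped forever. For GD with a Gaussian perturbation at every step, we show that the worst-case time to leave a ball of radius $\alpha$, in natural units, is $\Theta(\log d+\alpha^3\log^2 d)$. Escape in logarithmic time therefore extends from radius $1/\log d$ to radius $(\log d)^{-1/3}$, and no further.
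\end{abstract}

\section{Introduction}\label{sec:intro}

Much of the trust that machine learning places in simple gradient methods rests on a picture of what happens near a saddle point. The Hessian has a negative eigenvalue $-\gamma$, each step amplifies the displacement along the corresponding eigenvector, and the iterates are carried away. For a quadratic function the picture is exact. If the Hessian is $\rho$-Lipschitz, the negative curvature persists up to distance $\gamma/\rho$, and one would expect the picture to be accurate over a fixed fraction of that distance.

Existing theory supports it only on smaller scales. \citet{lee2016} show that almost every trajectory of gradient descent (GD) leaves some neighborhood of a strict saddle point, but they do not quantify the neighborhood. \citet{jin2019} prove that perturbed gradient descent (PGD) finds second-order stationary points with polylogarithmic dependence on the dimension $d$. Their key step shows that the \emph{stuck region}, the set of points from which GD fails to escape, is thin. That argument takes place in a ball of radius
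\[
\uspace=\frac{1}{4\iota}\cdot\frac{\gamma}{\rho},
\]
where $\iota$ is logarithmic in $d$ and in the inverse failure probability. The decrease in function value certified per escape is of order $\rho\uspace^3$, so this radius accounts for three of the four logarithms in their sharpest bound.

The factor $1/\iota$ enters through a Taylor expansion, and it is natural to suspect that a better proof would remove it. Two improvements suggest themselves. One is to fix the ball and let the failure probability tend to zero as GD runs longer. The other is to keep the logarithmic escape time and enlarge the ball to a fixed fraction of $\gamma/\rho$. This paper finds the limit of each.

\begin{itemize}
\item For each Hessian $\bH$, the largest radius that almost every GD trajectory is guaranteed to leave is $\Theta(\gap(\bH)/\rho)$. For small step sizes, $\gap$ is given in terms of the eigenvalues $\lambda_1\le\dots\le\lambda_d$, with $\lambda_{d+1}=\infty$, by
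\[
\gap(\bH)\approx\max_k\ \min\Big\{\lambda_{k+1}-\lambda_k,\ -\frac{\lambda_1+\dots+\lambda_k}{k}\Big\}.
\]
\item In the worst case this radius is $\Theta(\gamma/(\rho d))$, which is \emph{polynomially} small in the dimension. An open set of trajectories can stay forever in a ball on which the Hessian is constant up to $O(\gamma/d)$ and has an eigenvalue below $-\gamma$.
\item With a perturbation at every step, the worst-case time to leave a ball of radius $\alpha\gamma/\rho$ is $\Theta(\log d+\alpha^3\log^2d)$. The radius for escape in logarithmic time can be raised to order $(\log d)^{-1/3}$, and this is optimal.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Algorithm}&\textbf{Source}&\textbf{Radius}&\textbf{Guarantee}\\
\midrule
GD&\citet{lee2016}&not quantified&almost every trajectory exits\\
GD&\textbf{this work}&$\Theta(\gap/\gamma)$, at worst $\Theta(1/d)$&the same, false for larger radii\\
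\midrule
PGD&\citet{jin2019}&$O(1/\log d)$&exit time $O(\log d)$\\
PGD&\textbf{this work}&any $\alpha\in[1/\log d,1/4]$&exit time $\Theta(\log d+\alpha^3\log^2d)$\\
\bottomrule
\end{tabular}
\caption{Leaving a ball around a saddle point. Radii are in units of $\gamma/\rho$ and times in units of $1/(\eta\gamma)$ iterations, where $\eta$ is the step size. The PGD rows take all other parameters to be polynomial in $d$.}
\end{table}

\subsection{Related work}

\paragraph{Asymptotic avoidance.}
\citet{lee2016} and \citet{panageas2017} use the center-stable manifold theorem to show that GD almost never converges to a strict saddle point. See \citet{musat2026} for varying step sizes. The neighborhoods in such arguments depend on a spectral gap below or at zero. Our formula shows that gaps between positive eigenvalues, and the trace, matter as well. \citet{schaeffer2019} obtain convergence to a saddle from a set of positive measure by making the GD map singular away from the saddle. Our traps exist for arbitrarily small step sizes. \citet{du2017} show that GD can need exponential time to pass a chain of saddle points, each of which it eventually leaves.

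\paragraph{Perturbations and exit times.}
The closest work is that of \citet{jin2017,jin2019}, whose coupling of two trajectories we use in both upper bounds. Logarithmic exit times near a nondegenerate saddle point are studied by \citet{kifer1981} for diffusions and by \citet{dixit2023} for GD. The recent trust-region analysis of \citet{dragomir2026} also assumes nondegeneracy. \citet{simchowitz2017} prove an $\Omega(\log d)$ query lower bound for approximating an eigenvector. Methods that search for negative curvature around a fixed point, such as that of \citet{zhang2021}, pay a single logarithm. Our lower bounds concern GD and PGD, and do not apply to those methods.

\paragraph{Dynamical systems.}
Changing growth rates by small rotations goes back to \citet{millionshchikov1969}. For general diffeomorphisms, \citet{bonatti2003} identify a dominated splitting with volume expansion as the obstruction to creating sinks by small perturbations; see also \citet{bochi2012}. Theorem~\ref{thm:gd} is a quantitative counterpart for GD, and its first half is a cone and volume argument of the kind used there. The difficulty lies in the second half, because a gradient step has a symmetric Jacobian and descent rules out nontrivial periodic orbits. \citet{gallay2017} stabilize an unstable equilibrium by transporting mass along a continuous spectrum, using a map that is not Fr\'echet differentiable. Our construction also draws on the factorization of rotations into positive definite matrices \citep{ballantine1968}, on spiraling descent trajectories \citep{curry1944,absil2005}, and on Whitney's idea of a function that varies along a long curve of critical points \citep{whitney1935}.

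\subsection{Organization}
Section~\ref{sec:background} fixes the setting. Section~\ref{sec:spectrum} defines $\gap$ and evaluates it in examples. Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} proves them for GD and contains the construction behind both lower bounds. Section~\ref{sec:conclusions} discusses limitations, and the Appendix gives the proofs for PGD.

\section{Background}\label{sec:background}

\subsection{Notation}
Vectors and matrices are written in bold. The symbol $\norm{\cdot}$ is the Euclidean norm of a vector and the operator norm of a matrix or higher derivative. The closed ball is $\ball(\x,R)$, and ``smooth'' means $C^\infty$. The letters $c$ and $C$ are positive absolute constants whose values can change between occurrences. Our cutoff functions depend only on squared norms and scalar coordinates, so their derivative bounds do not depend on the dimension.

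\subsection{Gradient descent and the stuck region}

\begin{assumption}\label{as:smooth}
The gradient of $f:\R^d\to\R$ is $\ell$-Lipschitz and its Hessian is $\rho$-Lipschitz.
\end{assumption}

We study GD and the PGD algorithm of \citet{jin2019}:
\begin{align*}
\text{GD:}\quad&\x_{t+1}=\x_t-\eta\grad f(\x_t),\\
\text{PGD:}\quad&\x_{t+1}=\x_t-\eta(\grad f(\x_t)+\xi_t),\qquad\xi_t\sim\mathcal N(\zero,(r^2/d)\I)\text{ independently}.
\end{align*}
A point is an $\epsilon$-second-order stationary point if $\norm{\grad f}\le\epsilon$ and $\lambda_{\min}(\hess f)\ge-\gamma$ there, where $\gamma:=\sqrt{\rho\epsilon}$ throughout. A strict saddle point is a stationary point with $\lambda_{\min}(\hess f)<0$.

\begin{definition}
For $T\le\infty$, the \textbf{stuck region} $\cX_T(\tilde\x,R)$ is the set of initial points whose GD iterates lie in $\ball(\tilde\x,R)$ at all times $t\le T$.
\end{definition}

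\subsection{Rescaling and truncation}\label{sec:scaling}
Suppose that $f(\x)=ab^2\hat f(\x/b)$. Then GD on $f$ with step size $\eta$ is GD on $\hat f$ with step size $a\eta$, with lengths multiplied by $b$. Passing from $\hat f$ to $f$ multiplies gradients and perturbations by $ab$, Hessians by $a$, and the Hessian Lipschitz constant by $a/b$. We may therefore normalize $\rho$ and one curvature scale to $1$.

Our examples equal a quadratic $\frac12\x\trans\bH\x$ outside a ball. Multiplying such a function by a cutoff at a large enough scale gives it compact support. In the modified region the Hessian has norm $O(\norm\bH)$ and the third derivative is as small as we wish. We call this \emph{truncation}.

\section{On the Role of the Spectrum}\label{sec:spectrum}

Let $\bH$ be symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_d$, where $\lambda_1<0$, and let $\eta\norm\bH\le1/2$. On the quadratic with Hessian $\bH$, GD multiplies the $i$th eigencoordinate by $e^{-\eta\mu_i}\in[1/2,3/2]$, where
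\[
\mu_i:=-\eta^{-1}\log(1-\eta\lambda_i).
\]
We call the $\mu_i$ \emph{rates}. The map $\lambda\mapsto\mu$ fixes $0$, has derivative in $[2/3,2]$, satisfies $\mu\ge\lambda$, and tends to the identity as $\eta\to0$.

\begin{definition}
With $\mu_{d+1}:=\infty$, set
\[
\gap=\gap(\bH):=\max_{1\le k\le d}\ \min\Big\{\mu_{k+1}-\mu_k,\ -\frac1k\sum_{i=1}^k\mu_i\Big\}.
\]
\end{definition}

The first term measures how well the lowest $k$ directions are separated from the rest. The second measures how fast GD expands their volume.

\begin{proposition}\label{prop:gap}
We have $|\lambda_1|/(3d)\le\gap\le|\mu_1|$. If $\mathrm{tr}\,\bH\ge0$, then $\gap\le2\max_{k<d}(\lambda_{k+1}-\lambda_k)$.
\end{proposition}
\begin{proof}
Take the first $k$ with $\mu_{k+1}-\mu_k\ge|\mu_1|/(2d)$. Then $\mu_k\le\mu_1/2$, so $\gap\ge|\mu_1|/(2d)\ge|\lambda_1|/(3d)$. Every average of rates is at least $\mu_1$, so $\gap\le|\mu_1|$. If the trace is nonnegative, the term $k=d$ is at most zero, and each other term is at most $2(\lambda_{k+1}-\lambda_k)$.
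\end{proof}

As an illustration, let $d$ be large. Equally spaced eigenvalues in $[-\gamma,2\gamma]$ give $\gap=\Theta(\gamma/d)$. Equally spaced eigenvalues in $[-2\gamma,\gamma]$ have the same gaps, but the term $k=d$ now gives $\gap=\Theta(\gamma)$. The quantiles of a semicircle law on $[-\gamma,2\gamma]$, the shape that arises in random-matrix models of Hessians, give $\gap=\Theta(\gamma d^{-2/3})$ because of the spacing at the edge.

\section{Main Results}\label{sec:results}

\subsection{Unperturbed setting}

Our first theorem identifies $\gap/\rho$ as the distance over which a saddle point is guaranteed to repel GD.

\begin{theorem}\label{thm:gd}
Let $\bH$ be a symmetric matrix with a negative eigenvalue, let $0<\eta\le1/(2\norm\bH)$, and let $\rho>0$.
\begin{enumerate}
\item[(a)] If $f$ has a $\rho$-Lipschitz Hessian, $\hess f(\zero)=\bH$ and $R\le\gap/(8\rho)$, then for every $T$,
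\[
\Vol(\cX_T(\zero,R))\le(2R)^de^{-\eta\gap T/2}.
\]
In particular, $\cX_\infty(\zero,R)$ has measure zero.
\item[(b)] Let $R=C\gap/\rho$. There is a smooth $f$ with a $\rho$-Lipschitz Hessian, equal to $\frac12\x\trans\bH\x$ near $\zero$ and outside $\ball(\zero,R)$, for which $\cX_\infty(\zero,R)$ contains a nonempty open set. The closure of this open set contains a stationary point of $f$.
\end{enumerate}
\end{theorem}

Taking the worst spectrum gives the dependence on dimension.

\begin{corollary}\label{cor:dim}
Let $d\ge C$, $\ell\ge C\gamma$ and $\eta\le1/(2\ell)$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:smooth}, if $\lambda_{\min}(\hess f(\tilde\x))\le-\gamma$, then almost every GD trajectory leaves $\ball(\tilde\x,\gamma/(24\rho d))$.
\item[(b)] There is a smooth, compactly supported $f$ satisfying Assumption~\ref{as:smooth}, with a stationary point $\tilde\x$ at which $\lambda_{\min}(\hess f(\tilde\x))\le-\gamma$, such that the following holds. Start GD uniformly in any ball centered at $\tilde\x$. With positive probability it never leaves $\ball(\tilde\x,C\gamma/(\rho d))$ and never visits an $\epsilon$-second-order stationary point.
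\end{enumerate}
\end{corollary}

Thus no version of the thin-region argument can have both a radius of $\gamma/(\rho\,\mathrm{polylog}\,d)$ and a failure probability that vanishes with time.

\begin{remark}
When $\rho R<|\lambda_1|$, the trapped trajectories that we construct do not converge, so there is no conflict with \citet{lee2016}. For the same reason $f$ cannot be made real analytic in this regime, since bounded descent trajectories of analytic functions converge \citep{absil2005}.
\end{remark}

\subsection{Perturbed setting}

PGD leaves every ball eventually, and the question becomes how long it takes. Define
\[
T_\alpha:=\min\{t:\norm{\x_t-\x_0}>\alpha\gamma/\rho\}.
\]
For $\delta\in(0,1)$ we allow any positive parameters satisfying
\begin{equation}\label{eq:params}
\eta\le\frac1\ell,\qquad\eta\ell r^2\le\frac{\epsilon^2}{\iota^4},\qquad\iota\ge C\log\Big(\frac{2d}{\eta\gamma\delta}\max\Big\{1,\frac\epsilon r\Big\}\Big).
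\end{equation}
For large enough $\iota$ this includes the choice $\eta=1/(\iota^9\ell)$, $r=\iota\epsilon$ of \citet{jin2019}. It also includes $\eta=1/\ell$, $r=\epsilon/\iota^2$.

\begin{theorem}\label{thm:pgd}
Run PGD with parameters satisfying Eq.~\eqref{eq:params}, and let $0<\alpha\le1/4$.
\begin{enumerate}
\item[(a)] If $f$ satisfies Assumption~\ref{as:smooth} and $\lambda_{\min}(\hess f(\x_0))\le-\gamma$, then with probability at least $1-\delta$,
\[
T_\alpha\le\frac{C}{\eta\gamma}\big(\iota+\alpha^3\iota^2\big).
\]
\item[(b)] Suppose that $d\ge C$, $\ell\ge C\gamma$ and $\alpha\ge1/\log d$. There are a smooth $f$, bounded below and satisfying Assumption~\ref{as:smooth}, and a point $\x_0$ with $\norm{\grad f(\x_0)}\le\epsilon$ and $\lambda_{\min}(\hess f(\x_0))\le-2\gamma$, such that with probability at least $1-d^{-1/5}$,
\[
T_\alpha\ge\frac{c}{\eta\gamma}\big(\log d+\alpha^3\log^2d\big).
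\]
\end{enumerate}
\end{theorem}

When $1/(\eta\gamma)$, $\epsilon/r$ and $1/\delta$ are at most polynomial in $d$, we can take $\iota=O(\log d)$ and the two bounds match. For example, take $\alpha=0.01$. The Hessian then stays within $0.01\gamma$ of its initial value on the whole ball. Even so, PGD can need time of order $\log^2d$ to leave, whereas $\log d$ suffices on the quadratic with the same Hessian.

\section{Proofs}\label{sec:proofs}

We first prove Theorem~\ref{thm:gd}(a). The construction for part (b) then comes in three steps. We show that small symmetric changes in the Hessian can exchange two directions with nearby rates. Repeated exchanges carry each direction through a whole cluster of rates, so that it contracts at the average rate. Finally, two nearly flat coordinates serve as a clock that drives the exchanges forever.

\subsection{Volume expansion}

\begin{proof}[Proof of Theorem~\ref{thm:gd}(a)]
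Normalize $\rho=1$ and let $k$ attain the maximum in $\gap$. Let $E$ be the span of the first $k$ eigenvectors, $\bP$ the orthogonal projection onto $E$, and $\A$ the restriction of $\I-\eta\bH$ to $E$. Write $a_i=e^{-\eta\mu_i}$. Then $\det\A\ge e^{k\eta\gap}$ and $\norm{\A^{-1}}\le2$. If $k<d$, we also have $a_k-a_{k+1}\ge\eta\gap/2$.

Let $S$ be the intersection of $\cX_T(\zero,R)$ with a translate of $E$. The difference $\bv_t$ of two trajectories started in $S$ satisfies
\[
\bv_0\in E,\qquad\bv_{t+1}=(\I-\eta\bH)\bv_t+\err_t,\qquad\norm{\err_t}\le\eta R\norm{\bv_t}.
\]
We claim that $\norm{(\I-\bP)\bv_t}\le\norm{\bP\bv_t}$ for $t\le T$. This is trivial if $k=d$. Otherwise, the claim at time $t$ gives
\[
\norm{\bP\bv_{t+1}}\ge(a_k-\sqrt2\eta R)\norm{\bP\bv_t},\qquad\norm{(\I-\bP)\bv_{t+1}}\le(a_{k+1}+\sqrt2\eta R)\norm{\bP\bv_t},
\]
and $2\sqrt2R\le\gap/2$ closes the induction. Since $\eta\gap\le\log(3/2)$, it follows that
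\[
\norm{\A^{-1}\bP\bv_{t+1}}\ge(1-2\sqrt2\eta R)\norm{\bP\bv_t}\ge e^{-\eta\gap/2}\norm{\bP\bv_t}.
\]
Consider the compact sets $S_t=\{\bP\x_t:\x_0\in S\}$. By the last inequality, $\A^{-1}\bP\x_{t+1}\mapsto\bP\x_t$ is a well-defined map from $\A^{-1}S_{t+1}$ onto $S_t$ with Lipschitz constant at most $e^{\eta\gap/2}$. Hence
\[
\Vol_k(S_t)\le e^{k\eta\gap/2}(\det\A)^{-1}\Vol_k(S_{t+1})\le e^{-k\eta\gap/2}\Vol_k(S_{t+1}).
\]
Now $\Vol_k(S)=\Vol_k(S_0)$ and $\Vol_k(S_T)\le(2R)^k$. Integrating over the translates of $E$ proves the bound.
\end{proof}

\subsection{Exchanging directions}\label{sec:exchange}

The Jacobians available to us are positive definite, but a product of four of them can be a quarter turn.

\begin{lemma}[Quarter Turn]\label{lem:turn}
There are symmetric $2\times2$ matrices $\M_1,\dots,\M_4$ such that $e^{\M_4}e^{\M_3}e^{\M_2}e^{\M_1}$ is the rotation by $-\pi/2$.
\end{lemma}
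\begin{proof}
Let $\bR$ be the rotation by $3\pi/8$. Choose $a>0$ with $(a+1/a)\cos(3\pi/8)=\sqrt2$, and let $\B=\mathrm{diag}(a,1/a)$. The matrix $\bR\B$ has determinant $1$ and trace $\sqrt2$, so $(\bR\B)^4=-\I$. Define $e^{\M_i}=\bR^{1-i}\B\bR^{i-1}$. The product is $\bR^{-4}(\bR\B)^4=-\bR^{-4}$, which is the stated rotation.
\end{proof}

For the rest of this subsection fix $\eta\le1$, a matrix $\D_\star=\mathrm{diag}(\nu_1,\dots,\nu_p)$ with $\eta\norm{\D_\star}\le2$, and an integer $2\le n\le p$ such that
\begin{equation}\label{eq:rates}
|\nu_{j+1}-\nu_j|\le3\ \ (j<n),\qquad\frac1n\sum_{j=1}^n\nu_j\ge5,\qquad\nu_j\ge5\ \ (j>n).
\end{equation}
Put $\Lambda=\norm{\D_\star}+3$ and $\bH_\star=(\I-e^{-\eta\D_\star})/\eta$.

A real \emph{phase} $s$ schedules the exchanges. \emph{Round} $k$ is the interval $[k,k+1)$. In round $k$ we pair the coordinates $j$ and $j+1$ whenever $1\le j<n$ and $j\equiv k\pmod2$, as in odd-even transposition sorting. Let $\D_k$ be $\D_\star$ with both entries of each pair replaced by their average.

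Fix a smooth $b_0:\R\to[0,1]$ that is supported in $[0.1,0.9]$ and equals $1$ on $[0.2,0.8]$. For $i=1,\dots,4$, fix a smooth $b_i$ with integral $1$ and support in $[0.2+0.1i,\,0.25+0.1i]$. For $s$ in round $k$, set
\[
\D(s)=\D_\star+b_0(s-k)(\D_k-\D_\star).
\]
Let $\M(s)$ act as $\sum_{i=1}^4b_i(s-k)\M_i$ on each pair and as zero on unpaired coordinates. The functions $\D-\D_\star$ and $\M$ are smooth, symmetric and $2$-periodic. They and their first three derivatives are bounded by an absolute constant. To a step from phase $s$ to phase $s'$ we assign the matrix
\[
\A(s,s'):=\exp\Big(-\eta\D(s)+\int_s^{s'}\M(\sigma)\,\mathrm d\sigma\Big).
\]
The integrals telescope along any sequence of phases. This makes each exchange exact even when the speed of the clock varies.

\begin{lemma}[Averaging]\label{lem:average}
Let $s_0<s_1<\cdots$ have increments at most $0.01$, with $s_0\in[k_0,k_0+0.01]$ for an integer $k_0$. Let $t^*$ be the first index with $s_{t^*}\ge k_0+2n$. Suppose that, for some $\tau$, the durations $\tau_k:=\eta\cdot\#\{t:s_t\in[k,k+1)\}$ of these $2n$ rounds satisfy $|\tau_k-\tau|\le\tau/\Lambda$. Then
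\[
\norm{\A(s_{t^*-1},s_{t^*})\cdots\A(s_0,s_1)}\le e^{-2n\tau}.
\]
\end{lemma}
\begin{proof}
Consider the steps of round $k$ with $s_t\in[k+0.2,k+0.8]$. Their intervals $[s_t,s_{t+1}]$ cover the four supports of $b_i(\cdot-k)$, $i\ge1$, and each interval meets at most one support. During these steps $\D(s_t)=\D_k$, which commutes with $\M$. By Lemma~\ref{lem:turn}, their product acts on each pair as a scalar times a quarter turn. Every other step of the round has the diagonal matrix $e^{-\eta\D(s_t)}$.

Let $j'$ be the partner of $j$, with $j'=j$ if $j$ is unpaired. The entries of $\D(s)$ at $j$ and $j'$ are at least $\nu_j-3$. The round therefore sends the basis vector $\e_j$ to a multiple of $\e_{j'}$ of norm at most $e^{-\tau_k(\nu_j-3)}$.

For $j\le n$, the indices $j_k$ occupied at the starts of the $2n$ rounds form a cyclic shift of $1,2,\dots,n,n,\dots,2,1$, after which the index returns to $j$. By Eq.~\eqref{eq:rates},
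\[
\sum_k\tau_k(\nu_{j_k}-3)\ge\tau\sum_k(\nu_{j_k}-3)-2n\cdot\frac\tau\Lambda\cdot\Lambda\ge2n\tau.
\]
The same inequality holds for $j>n$, where $j_k=j$. So the full product is diagonal, with entries of absolute value at most $e^{-2n\tau}$.
\end{proof}

We call $2n$ consecutive rounds a \emph{cycle}. Next we realize these matrices as gradient steps. Write $\z=(\x,\y)\in\R^m\times\R^p$, where $\x$ is the clock. Its phase is $s(\x)=\pi^{-1}\arg(x_1+\mathrm ix_2)$, defined modulo $2$. Given a function $F$ on $\R^m$, let $s^+(\x)$ be the phase of $\x-\eta\grad F(\x)$, continued from $s(\x)$ along the segment. Define
\[
\K(\x):=\frac{\I-\A(s(\x),s^+(\x))}\eta,\qquad f_1(\x,\y):=F(\x)+\frac12\y\trans\K(\x)\y.
\]
By periodicity, $\K$ does not depend on the branch of the phase.

\begin{lemma}[Realization]\label{lem:realize}
Let $F$ be smooth, with derivatives of orders $0$ to $4$ bounded by $B$ and with $\eta\norm{\grad F}\le1/4$. Let $\bH$ be symmetric with $\norm{\bH-\zero\oplus\bH_\star}\le B$. Then there is a smooth $f$ such that:
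\begin{enumerate}
\item the Hessian of $f$ is Lipschitz, with a constant that depends only on $B$;
\item $f(\z)=\frac12\z\trans\bH\z$ near $\zero$ and for $\norm\z\ge4$;
\item $f=f_1$ on $\Omega:=\{\norm{(x_1,x_2)}>3/4,\ \norm\z<3\}$.
\end{enumerate}
On $\Omega$, a GD step has the following form, where $C_B$ depends only on $B$:
\begin{equation}\label{eq:step}
\x_{t+1}=\x_t-\eta\grad F(\x_t)+\err_t,\quad\norm{\err_t}\le C_B\eta\norm{\y_t}^2,\qquad\y_{t+1}=\A(s(\x_t),s^+(\x_t))\y_t.
\end{equation}
\end{lemma}
\begin{proof}
In this proof ``bounded'' means bounded in terms of $B$. Suppose that $\norm{(x_1,x_2)}\ge1/2$, and let $\x_\theta=\x-\theta\eta\grad F(\x)$ for $\theta\in[0,1]$. The first two coordinates of $\x_\theta$ have norm at least $1/4$, so the first four derivatives of $s$ are bounded there. A change of variables gives $\A(s(\x),s^+(\x))=\exp(-\eta\D_\star-\eta\B(\x))$, where
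\[
\B(\x)=\D(s(\x))-\D_\star+\int_0^1\M(s(\x_\theta))\,\la\grad s(\x_\theta),\grad F(\x)\ra\,\mathrm d\theta.
\]
The function $\B$ and its first three derivatives are bounded. Every derivative of the matrix exponential at $\mathbf X$ has norm at most $e^{\norm{\mathbf X}}$. Hence
\[
\K-\bH_\star=\eta^{-1}\big(e^{-\eta\D_\star}-e^{-\eta\D_\star-\eta\B}\big)
\]
and its first three derivatives are bounded, uniformly in $\eta$.

Let $Q(\z)=\frac12\z\trans\bH\z$. Then $f_1-Q$ and its first three derivatives are bounded on $\{\norm{(x_1,x_2)}\ge1/2,\ \norm\z\le4\}$. Take a cutoff $\chi$ supported in this set and equal to $1$ on $\Omega$, and put $f=Q+\chi\cdot(f_1-Q)$. Differentiating $f_1$ gives Eq.~\eqref{eq:step}.
\end{proof}

\subsection{A clock that never stops}

The clock can decrease the function by only a bounded amount, so it has to slow down. We make it do so gradually, which keeps the rounds of each cycle nearly equal in duration. Let
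\[
V(s)=e^{-\sqrt s},\qquad\bar\tau(s)=2\pi^2\sqrt s\,e^{\sqrt s}.
\]
For $s>2$ and $|w|<1$, consider the point $(1+\zeta)(\cos\pi s,\sin\pi s)$ with $\zeta=1/(s+w)$. These are coordinates on a strip that spirals toward the unit circle. The parametrization is injective, because two parameter pairs with the same $\zeta$ satisfy $|s-s'|<2$. Let $U$ be the part of the strip where $|w|<1/s$.

\begin{lemma}[Spiral Clock]\label{lem:spiral}
There is a smooth $F:\R^2\to\R$, with derivatives of orders $0$ to $4$ bounded by $1$ and with $\grad F=\zero$ on the unit circle, that has the following property. Let $\eta\le1$, let $\x\in U$ have a large enough coordinate $s$, and let $\norm\err\le\eta V(s)^2$. Then $\x-\eta\grad F(\x)+\err$ lies in $U$, and its coordinate $s_+$ satisfies
\[
s_+-s=(1+o(1))\,\eta/\bar\tau(s)\qquad\text{uniformly as }s\to\infty.
\]
\end{lemma}
\begin{proof}
On the strip let $F=V(s)(1+w^2)\chi_1(w)\chi_2(s-S)$, and let $F=0$ elsewhere. Here $\chi_1$ is supported in $[-3/4,3/4]$ and equals $1$ on $[-1/2,1/2]$, while $\chi_2$ vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Each derivative of $F$ with respect to $\x$ is at most $V(s)$ times a polynomial in $s$. Thus $F$ is smooth and vanishes to infinite order on the circle. A large absolute constant $S$ gives the derivative bounds.

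Use $(s,\zeta)$ as coordinates, so that $w=1/\zeta-s$. On $U$, for large $s$,
\[
\partial_\zeta F=-2Vw/\zeta^2,\qquad\partial_sF=-V\Big(\frac{1+w^2}{2\sqrt s}+2w\Big)=-(1+o(1))\frac V{2\sqrt s}.
\]
The gradients of $\zeta$ and $s$ are orthogonal, with norms $1$ and $1/(\pi(1+\zeta))$. The step has length $O(\eta sV)$. Taylor expansion gives
\[
s_+-s=(1+o(1))\frac{\eta V}{2\pi^2\sqrt s},\qquad\zeta_+-\zeta=\frac{2\eta Vw}{\zeta^2}+O(\eta s^2V^2).
\]
It follows that $w_+=1/\zeta_+-s_+=(1-2\eta V\zeta^{-4})w+O(\eta V)$. For large $s$ we have $2\eta V\zeta^{-4}<1$, and so
\[
|w_+|\le1/s-\eta Vs^3+O(\eta V)<1/s_+.\qedhere
\]
\end{proof}

\subsection{Building the trap}

\begin{proof}[Proof of Theorem~\ref{thm:gd}(b)]
Normalize $\gap=1$ and take $\bH$ diagonal. By rescaling lengths, it is enough to construct $f$ with $R=4$ and an absolute Hessian Lipschitz constant.

\paragraph{Weak negative curvature.}
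Suppose that $\mu_1\ge-3$, so that $|\lambda_1|\le9/2$. The quadratic $\frac12(\z-\e_1)\trans(\bH+2|\lambda_1|\I)(\z-\e_1)$ exceeds $\frac12\z\trans\bH\z$ by
\[
\lambda_1/2-\lambda_1z_1+|\lambda_1|\norm{\z-\e_1}^2.
\]
Multiply this difference by a cutoff that is supported in $\ball(\e_1,1/2)$ and equals $1$ near $\e_1$, and add it to $\frac12\z\trans\bH\z$. The eigenvalues of $\eta(\bH+2|\lambda_1|\I)$ lie in $(0,3/2]$. So $\e_1$ is an attracting stationary point, which settles this case.

\paragraph{Choosing the coordinates.}
Now suppose that $\mu_1<-3$, which forces $\eta\le1/6$. Let $\bar k$ be the first index with $\mu_{\bar k+1}-\mu_{\bar k}>1$. Since $\gap=1$, we have $\sum_{i\le\bar k}\mu_i\ge-\bar k$, and hence $\mu_{\bar k}\ge-1$. Let $j$ be the first index with $\mu_j\ge-1$. The gaps below $\bar k$ are at most $1$, so $4\le j\le\bar k$ and $\mu_{j-1},\mu_j\in[-2,0)$.

Use coordinates $j-1$ and $j$ for the clock $\x$, and all the others for $\y$. The first $n=\bar k-2\ge2$ remaining rates have gaps at most $3$ and sum at least $-\bar k\ge-2n$. All later rates are positive. Adding $7$ to each remaining rate gives numbers $\nu_i$ that satisfy Eq.~\eqref{eq:rates}. Moreover,
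\[
\eta\norm{\D_\star}\le\log2+7/6<2,\qquad\norm{\bH-\zero\oplus\bH_\star}\le11.
\]
Let $f$ be given by Lemma~\ref{lem:realize}, with the clock of Lemma~\ref{lem:spiral}.

\paragraph{Induction over cycles.}
Write $s_t$ for the strip coordinate of $\x_t$. Put $\kappa=4\Lambda+1$ and $L_k=2n\bar\tau(k)$. We claim the following for all sufficiently large integers $k$, where the threshold may depend on $\bH$ and $\eta$. If at some time
\begin{equation}\label{eq:invariant}
\x_t\in U,\qquad k\le s_t<k+1/k,\qquad\norm{\y_t}<e^{-\kappa L_k},
\end{equation}
then the trajectory stays in $\Omega$ until its phase reaches $k+2n$, and at that time Eq.~\eqref{eq:invariant} holds with $k+2n$ in place of $k$.

As long as the errors in Eq.~\eqref{eq:step} satisfy $\norm{\err_t}\le\eta V(s_t)^2$, Lemma~\ref{lem:spiral} applies. Each step of the cycle then advances the phase by $(1+o(1))\eta/\bar\tau(k)$, so at most $2L_k/\eta$ steps elapse. Both $\A(s_t,s^+(\x_t))$ and $\A(s_t,s_{t+1})$ have norm at most $e^{\eta\Lambda}$. Therefore
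\[
\norm{\y_t}\le e^{(2\Lambda-\kappa)L_k}\le e^{-L_k}.
\]
Since $L_k\ge e^{\sqrt k}$, this implies the required bound on the next error. By induction on $t$, these estimates hold throughout the cycle and the trajectory stays in $\Omega$. The first two conditions of Eq.~\eqref{eq:invariant} hold at the end of the cycle.

For the third condition, note that $|s_{t+1}-s^+(\x_t)|\le C\norm{\err_t}$. Hence
\[
\norm{\y_{t+1}-\A(s_t,s_{t+1})\y_t}\le C\eta\norm{\y_t}^3.
\]
Every round of the cycle has duration $(1+o(1))\bar\tau(k)$, so Lemma~\ref{lem:average} applies with $\tau=\bar\tau(k)$. Each error is amplified by at most $e^{2\Lambda L_k}$. At the end of the cycle we obtain
\[
\norm\y\le e^{-(\kappa+1)L_k}+CL_k\,e^{2\Lambda L_k}e^{3(2\Lambda-\kappa)L_k}
=e^{-(\kappa+1)L_k}\big(1+CL_ke^{-L_k}\big).
\]
This is less than $e^{-\kappa L_{k+2n}}$, because $L_k\to\infty$ and $L_{k+2n}/L_k\to1$. The claim follows.

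Every point satisfying Eq.~\eqref{eq:invariant} for some large $k$ is therefore trapped forever. Requiring $s_t>k$ gives a nonempty open set for each $k$, and we take their union. Along even $k$ these sets approach $\x=(1,0)$, $\y=\zero$, which is a stationary point.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
Part (a) combines Theorem~\ref{thm:gd}(a) with Proposition~\ref{prop:gap}. For part (b), let $\bH$ have equally spaced eigenvalues from $-2\gamma$ to $2\gamma$, so that $\gap\le8\gamma/(d-1)$. Truncate the function of Theorem~\ref{thm:gd}(b), and let $\tilde\x$ be the stationary point given there. Every ball centered at $\tilde\x$ meets the trapped open set in positive measure. The trapped trajectories stay in $\ball(\zero,R)\subseteq\ball(\tilde\x,2R)$, where $R=O(\gamma/(\rho d))$. On $\ball(\zero,R)$ we have $\lambda_{\min}(\hess f)\le-2\gamma+\rho R<-\gamma$ for large $d$.
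\end{proof}

\section{Conclusions}\label{sec:conclusions}

A negative eigenvalue and a nearly constant Hessian do not suffice to expel gradient descent from a ball. Escape is guaranteed when a separated group of directions expands in volume, and up to constants in the radius this condition is also necessary. The localization radius of \citet{jin2019} must therefore shrink with the dimension, although for PGD it need only shrink as $(\log d)^{-1/3}$. Their complexity theorems are unaffected. Two questions remain open.

\paragraph{Dependence on the step size.}
Our examples exist for every admissible step size, but the function depends on that step size, and the exchanges must be very accurate. They are worst-case constructions, and we do not claim that such traps are typical. We do not know whether random step sizes restore a dimension-free radius.

\paragraph{Exit times for a given spectrum.}
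Theorem~\ref{thm:gd} is sharp for each Hessian, while Theorem~\ref{thm:pgd} is sharp for the worst one. A formula for the exit time of PGD at a given Hessian would presumably involve the number of eigenvalues at each level, since that limits how many directions can be exchanged at once.

\begin{thebibliography}{99}
\small
\bibitem[Absil et~al.(2005)]{absil2005} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16, 2005.
\bibitem[Ballantine(1968)]{ballantine1968} C. S. Ballantine. Products of positive definite matrices, III. \emph{J. Algebra}, 10, 1968.
\bibitem[Bochi and Bonatti(2012)]{bochi2012} J. Bochi and C. Bonatti. Perturbation of the Lyapunov spectra of periodic orbits. \emph{Proc. London Math. Soc.}, 105, 2012.
\bibitem[Bonatti et~al.(2003)]{bonatti2003} C. Bonatti, L. J. D\'iaz, and E. R. Pujals. A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources. \emph{Ann. of Math.}, 158, 2003.
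\bibitem[Curry(1944)]{curry1944} H. B. Curry. The method of steepest descent for non-linear minimization problems. \emph{Quart. Appl. Math.}, 2, 1944.
\bibitem[Dixit et~al.(2023)]{dixit2023} R. Dixit, M. G\"urb\"uzbalaban, and W. U. Bajwa. Exit time analysis for approximations of gradient descent trajectories around saddle points. \emph{Information and Inference}, 12, 2023.
\bibitem[Dragomir et~al.(2026)]{dragomir2026} R.-A. Dragomir, X. Jiang, B. Sun, and N. Boumal. A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494, 2026.
\bibitem[Du et~al.(2017)]{du2017} S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. P\'oczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. \emph{NeurIPS}, 2017.
\bibitem[Gallay et~al.(2017)]{gallay2017} T. Gallay, B. Texier, and K. Zumbrun. On nonlinear stabilization of linearly unstable maps. \emph{J. Nonlinear Sci.}, 27, 2017.
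\bibitem[Jin et~al.(2017)]{jin2017} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
\bibitem[Jin et~al.(2019)]{jin2019} C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. arXiv:1902.04811, 2019.
\bibitem[Kifer(1981)]{kifer1981} Y. Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. \emph{Israel J. Math.}, 40, 1981.
\bibitem[Lee et~al.(2016)]{lee2016} J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. \emph{COLT}, 2016.
\bibitem[Millionshchikov(1969)]{millionshchikov1969} V. M. Millionshchikov. A proof of the attainability of the central exponents of linear systems. \emph{Siberian Math. J.}, 10, 1969.
\bibitem[Mu\c{s}at and Boumal(2026)]{musat2026} A.-A. Mu\c{s}at and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.
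\bibitem[Panageas and Piliouras(2017)]{panageas2017} I. Panageas and G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. \emph{ITCS}, 2017.
\bibitem[Schaeffer and McCalla(2019)]{schaeffer2019} H. Schaeffer and S. G. McCalla. Extending the step-size restriction for gradient descent to avoid strict saddle points. arXiv:1908.01753, 2019.
\bibitem[Simchowitz et~al.(2017)]{simchowitz2017} M. Simchowitz, A. El Alaoui, and B. Recht. On the gap between strict-saddles and true convexity: an $\Omega(\log d)$ lower bound for eigenvector approximation. arXiv:1704.04548, 2017.
\bibitem[Whitney(1935)]{whitney1935} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.}, 1, 1935.
\bibitem[Zhang and Li(2021)]{zhang2021} C. Zhang and T. Li. Escape saddle points by a simple gradient-descent based algorithm. \emph{NeurIPS}, 2021.
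\end{thebibliography}

\appendix

\section{Proofs for the Perturbed Setting}

\subsection{Notation}
Normalize $\gamma=\rho=\epsilon=1$. Then $\ell\ge1$ and $\eta\le1$. By Eq.~\eqref{eq:params}, we may take $\iota$ larger than any given absolute constant. Put $\utime=\lceil\iota/\eta\rceil$ and $\beta=3\iota^{-3/2}$, so that $\eta(\utime+1)\le2\iota$.

We separate out the rapid fluctuations of the noise by defining
\[
\bu_0=\zero,\qquad\bu_{t+1}=(1-\eta\ell)\bu_t-\eta\xi_t,\qquad\bar\x_t=\x_t-\bu_t.
\]
The vector $\ell\bu_t$ is a centered isotropic Gaussian with total variance at most $\eta\ell r^2\le\iota^{-4}$. By Gaussian concentration,
\begin{equation}\label{eq:filter}
\mathbb P(\ell\norm{\bu_t}>\beta)\le e^{-\iota}.
\end{equation}
The remaining sequence is an inexact gradient descent:
\begin{equation}\label{eq:inexact}
\bar\x_{t+1}=\bar\x_t-\eta(\grad f(\x_t)-\ell\bu_t)=\bar\x_t-\eta(\grad f(\bar\x_t)+\err_t),\qquad\norm{\err_t}\le2\ell\norm{\bu_t}.
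\end{equation}

\subsection{Negative curvature forces movement}

\citet{jin2019} compare all Hessians along two coupled trajectories with a single fixed Hessian, which limits their radius to $1/\iota$. We track the Rayleigh quotient of the current Hessian. The next lemma is an inexact form of the familiar monotonicity of that quotient under power iteration.

\begin{lemma}[Rayleigh Quotient]\label{lem:rayleigh}
Let $\bH$ be symmetric with $\eta\norm\bH\le1$. Let $\norm\bv=1$, $q=\bv\trans\bH\bv$ and $\norm\err\le-q$. Then $\bv_+=\bv-\eta(\bH\bv+\err)$ satisfies
\[
\norm{\bv_+}\ge1-\eta q-\eta\norm\err\ge1,\qquad\bv_+\trans\bH\bv_+/\norm{\bv_+}^2\le q+2\eta\norm\err^2.
\]
\end{lemma}
\begin{proof}
For the first bound, take the inner product with $\bv$. For the second, let $\w=(\bH-q\I)\bv$, so that $\bv_+=(1-\eta q)\bv-\eta(\w+\err)$. Since $\eta(\bH-q\I)\preceq(1-\eta q)\I$,
\[
\bv_+\trans(\bH-q\I)\bv_+\le\eta(1-\eta q)\big(\norm{\w+\err}^2-2\la\w,\w+\err\ra\big)=\eta(1-\eta q)\big(\norm\err^2-\norm\w^2\big).
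\]
This is at most $2\eta\norm\err^2$. Now divide by $\norm{\bv_+}^2\ge1$.
\end{proof}

\begin{lemma}[Forced Movement]\label{lem:move}
If $\lambda_{\min}(\hess f(\x_0))\le-3/4$, then PGD satisfies
\[
\mathbb P\Big(\eta\sum_{t=0}^{\utime}\norm{\grad f(\x_t)}\le\frac1{20}\Big)\le(\utime+1)e^{-\iota}+\frac{\sqrt d}{\eta r}e^{-\iota/3}.
\]
\end{lemma}
\begin{proof}
In this proof start the recursion for $\bu_t$ at $\bu_1=\zero$, so that it is independent of $\xi_0$. By Eq.~\eqref{eq:filter}, outside an event of probability $(\utime+1)e^{-\iota}$ we have $\eta\norm{\xi_0}\le\beta$ and $\ell\norm{\bu_t}\le\beta$ for $1\le t\le\utime$.

Let $\e_1$ be a lowest unit eigenvector of $\hess f(\x_0)$. Condition on all randomness except $\la\xi_0,\e_1\ra$, and assume that the bounds on $\bu_t$ hold. Call a value of $\la\xi_0,\e_1\ra$ \emph{slow} if $\eta\norm{\xi_0}\le\beta$ and the event in the statement occurs. Consider the runs $\x_t$ and $\x'_t$ produced by two distinct slow values.

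By Eq.~\eqref{eq:inexact}, the path $\x_0,\bar\x_1,\dots,\bar\x_{\utime+1}$ has length at most $1/20+\beta+2\iota\beta\le1/10$, and so does the primed path. Let $\bH_0=\hess f(\x_0)$, and for $t\ge1$ let $\bH_t$ be the average of $\hess f$ over the segment $[\bar\x'_t,\bar\x_t]$. Then $\sum_{t=0}^{\utime}\norm{\bH_{t+1}-\bH_t}\le1/10$. The difference $\bv_t=\x_t-\x'_t=\bar\x_t-\bar\x'_t$ satisfies
\[
\bv_1\parallel\e_1,\qquad\norm{\bv_{t+1}-(\I-\eta\bH_t)\bv_t}\le\eta\beta\norm{\bv_t}\quad(1\le t\le\utime).
\]
Induction using Lemma~\ref{lem:rayleigh} gives, for $1\le t\le\utime$,
\[
\frac{\bv_t\trans\bH_t\bv_t}{\norm{\bv_t}^2}\le-\frac34+\frac1{10}+2\eta\utime\beta^2\le-\frac35,\qquad\norm{\bv_{t+1}}\ge(1+\eta/2)\norm{\bv_t}.
\]
Since $\norm{\bv_{\utime+1}}\le1/5$, we get $\norm{\bv_1}\le e^{-\iota/3}$. So the slow values lie in an interval of length $e^{-\iota/3}/\eta$. The density of $\la\xi_0,\e_1\ra$ is at most $\sqrt d/r$, which gives the bound.
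\end{proof}

\subsection{Localization limits movement}

The ``Improve or Localize'' lemma of \citet{jin2019} says that a trajectory making little progress stays in a small ball. We need a converse.

\begin{lemma}[Little Progress in a Small Ball]\label{lem:local}
Suppose that $\bar\x_0,\dots,\bar\x_{3m}$ satisfy $\bar\x_{t+1}=\bar\x_t-\eta(\grad f(\bar\x_t)+\err_t)$ with $\norm{\err_t}\le\omega$. If they lie in a set of diameter at most $D$, where $D\ge\eta\omega$, then
\[
\eta\sum_{t=m}^{2m-1}\norm{\grad f(\bar\x_t)}^2\le\frac{D^3}3+6\eta m\omega^2+\frac{16D^2}{\eta m}.
\]
\end{lemma}
\begin{proof}
Write $g_t=\norm{\grad f(\bar\x_t)}$ and $E_j=\eta\sum_{t=m-j}^{2m-1+j}g_t^2$ for $0\le j\le m$. Since $\eta\le1/\ell$,
\[
f(\bar\x_{t+1})\le f(\bar\x_t)-\tfrac\eta2g_t^2+\tfrac\eta2\omega^2.
\]
The trapezoid rule and the Lipschitz Hessian give
\[
\big|f(\x)-f(\x')-\tfrac12\la\grad f(\x)+\grad f(\x'),\x-\x'\ra\big|\le\norm{\x-\x'}^3/12.
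\]
For $j<m$, apply these two facts between the times $i=m-j-1$ and $i'=2m+j$:
\[
E_j\le D(g_i+g_{i'})+D^3/6+3\eta m\omega^2.
\]
We may assume that $E_0>D^3/3+6\eta m\omega^2$. As $E_j\ge E_0$, it follows that $E_j\le2D(g_i+g_{i'})$. Put $b=\eta/(8D^2)$. Then
\[
E_{j+1}=E_j+\eta(g_i^2+g_{i'}^2)\ge E_j+bE_j^2.
\]
Also $\eta g_t\le D+\eta\omega\le2D$ for $t<3m$, so $bE_j\le1$. Therefore $1/E_{j+1}\le1/E_j-b/2$. Summing over $j<m$ gives $E_0\le2/(bm)=16D^2/(\eta m)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pgd}(a)}

The exit time is monotone in $\alpha$, so we may assume that $\alpha\ge1/\iota$. Let $J=\lceil10^5(1+\alpha^3\iota)\rceil$ and $m=J(\utime+1)$, so that $J\iota\le\eta m\le2J\iota$. Split the times $m,\dots,2m-1$ into $J$ windows of length $\utime+1$.

By Eq.~\eqref{eq:filter}, Lemma~\ref{lem:move}, the Markov property and a union bound, the following two statements hold with probability at least $1-\delta$, provided the constant in Eq.~\eqref{eq:params} is large enough.
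\begin{enumerate}
\item For all $t\le3m$ we have $\ell\norm{\bu_t}\le\beta$.
\item Each window that starts in $\ball(\x_0,\alpha)$ has $\eta\sum\norm{\grad f(\x_t)}>1/20$.
\end{enumerate}

Suppose that both hold and that $T_\alpha>3m$. Every window then has $\eta\sum\norm{\grad f(\bar\x_t)}\ge1/20-2\iota\beta\ge1/30$. By Cauchy--Schwarz, it has $\eta\sum\norm{\grad f(\bar\x_t)}^2\ge1/(1800\iota)$. Lemma~\ref{lem:local} applies with $D=3\alpha$ and $\omega=2\beta$, and gives
\[
\frac J{1800\iota}\le9\alpha^3+\frac{432J}{\iota^2}+\frac9\iota.
\]
For large $\iota$ this implies $J\le32400(1+\alpha^3\iota)$, contradicting the choice of $J$. Hence $T_\alpha\le3m\le6J\iota/\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:pgd}(b)}

Write $L=\log d$. The spiral clock is too slow for this purpose, since noise would grow too much within one cycle. We replace it by a finite track traversed at a constant rate, using extra dimensions to keep its turns apart.

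\begin{lemma}[Reference Trajectory]\label{lem:reference}
Under the hypotheses of Theorem~\ref{thm:pgd}(b), there are a smooth, compactly supported function $f_0$ of at most $L^2$ variables, satisfying Assumption~\ref{as:smooth}, and a GD trajectory $\z_0,\dots,\z_T$ of $f_0$, such that:
\begin{enumerate}
\item $\norm{\grad f_0(\z_0)}\le1$, $\lambda_{\min}(\hess f_0(\z_0))\le-2$, and $\norm{\z_t-\z_0}\le\alpha/2$ for all $t$;
\item $c(L+\alpha^3L^2)\le\eta T\le L^2$;
\item every product of consecutive Jacobians $\I-\eta\hess f_0(\z_t)$, $t<T$, has norm at most $d^{1/20}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c_1\le1$ be a small absolute constant, fixed below. If $\alpha^3L\le200/c_1$, take a truncation of $-z^2$ on $\R$, with $\z_t=0$ and $T=\lfloor L/(40\eta)\rfloor$. Otherwise put $N=\lfloor c_1\alpha^2L\rfloor\ge100$. We will build a function $\hat f$ for the step size $\hat\eta=a\eta$ and then rescale it as in Section~\ref{sec:scaling}, with
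\[
b=\alpha/8,\qquad a=b/C_0.
\]
Here $C_0\ge1$ is an absolute constant, fixed below independently of $c_1$.

\paragraph{The track.}
Let $q=\lceil N/\hat\eta\rceil$ be the number of steps per round, so that $\tau:=\hat\eta q\in[N,2N]$. Take a smooth $\psi:\R\to[0,1]$ that is supported in $[-3/4,3/4]$ and equals $1$ on $[-1/2,1/2]$. Define
\[
\Gamma(s)=\big(\cos\pi s,\ \sin\pi s,\ (\psi(s-j))_{j=-2}^{N+2}\big),\qquad\g(s)=\frac{\Gamma(s)-\Gamma(s+1/q)}{\hat\eta}.
\]
Locally at most two of the $\psi$-coordinates are nonzero. So $\norm\Gamma<2$, the first five derivatives of $\Gamma$ are $O(1)$, and $\g$ and its first four derivatives are $O(1/N)$.

Let $W$ be the open set of points $\x$ whose phase has a branch $\sigma\in(-2,N+2)$ with $\norm{\x-\Gamma(\sigma)}<1/4$. This branch is unique. Indeed, two branches differ by at least $2$, and then their images under $\Gamma$ are at distance at least $1$. Thus $\sigma=\sigma(\x)$ is smooth on $W$, and its first four derivatives are $O(1)$. On $W$ set
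\[
F(\x)=\chi_1(\sigma)\,\chi_2\big(\norm{\x-\Gamma(\sigma)}^2\big)\Big[\int_0^\sigma\la\g(s),\Gamma'(s)\ra\,\mathrm ds+\la\g(\sigma),\x-\Gamma(\sigma)\ra\Big],
\]
and set $F=0$ elsewhere. The cutoff $\chi_1$ equals $1$ on $[-1/2,N+1/2]$ and is supported in $[-1,N+1]$. The cutoff $\chi_2$ equals $1$ below $1/100$ and vanishes above $1/25$.

The integral is $O(1)$, so $F$ is smooth, with derivatives of orders $0$ to $4$ bounded by an absolute constant $B$. Near $\Gamma([0,N])$ we have
\[
\grad F(\x)=\g(\sigma)+\la\g'(\sigma),\x-\Gamma(\sigma)\ra\grad\sigma.
\]
Consequently, for $s\in[0,N]$, a GD step on $F$ sends $\Gamma(s)$ exactly to $\Gamma(s+1/q)$, and $\norm{\hess F(\Gamma(s))}\le C/N$.

\paragraph{The exchanges.}
Let $C_0$ be at least $B$ and at least the Hessian Lipschitz constant that Lemma~\ref{lem:realize} gives for this $B$. Let $h=\lceil2/a\rceil$, and take as rates the $p=n=2h+11$ integers from $-h$ to $h+10$. Then Eq.~\eqref{eq:rates} holds, $\hat\eta\norm{\D_\star}\le2$, and $\hat\eta\norm{\grad F}\le1/4$. Let $\hat f$ be given by Lemma~\ref{lem:realize} with step size $\hat\eta$ and $\bH=\zero\oplus\bH_\star$.

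The points $\hat\z_t=(\Gamma(t/q),\zero)$ for $0\le t\le T:=Nq$ form a GD trajectory of $\hat f$ in $\Omega$. Its Jacobians are
\[
\big(\I-\hat\eta\hess F(\Gamma(t/q))\big)\oplus\A\big(t/q,(t+1)/q\big).
\]
Any consecutive product of the first blocks has norm at most $e^{C\hat\eta T/N}\le e^{CN}$. A consecutive product of the second blocks consists of complete cycles and at most two incomplete ones. Complete cycles have norm at most $1$ by Lemma~\ref{lem:average}, and each remaining step has norm at most $e^{\hat\eta\Lambda+C/q}$. Since $n,\Lambda=O(1/\alpha)$, the product has norm at most
\[
e^{4n(\tau\Lambda+C)}\le e^{CN/\alpha^2}\le d^{\,Cc_1}.
\]
A small enough $c_1$ gives property 3, which rescaling preserves.

\paragraph{Rescaling.}
Let $f_0$ be a truncation of $ab^2\hat f(\cdot/b)$, and let $\z_t=b\hat\z_t$. The Hessian of $f_0$ is $1$-Lipschitz and has norm $O(ah)=O(1)$, which is at most $\ell$. The trajectory has diameter at most $4b=\alpha/2$, and $\norm{\grad f_0(\z_0)}\le abB\le1$. At phase zero $\K=\bH_\star$, so $\lambda_{\min}(\hess f_0(\z_0))\le-ah\le-2$. This proves property 1.

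Finally, $\eta T=N\tau/a=\Theta(c_1^2\alpha^3L^2)$ and $\alpha^3L\ge1$, which gives property 2 for small $c_1$. The number of variables is $N+7+n=O(L)$, which is at most $L^2$ for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pgd}(b)]
Extend $f_0$ to $\R^d$ by $f(\z,\z')=f_0(\z)+\frac\ell2\norm{\z'}^2$, and let $\x_0=(\z_0,\zero)$. The second block of $\x_t$ equals that of $\bu_t$, so $\bar\x_t=(\bar\z_t,\zero)$. Write $\bu_t^{(1)}$ for the first block of $\bu_t$. As in Eq.~\eqref{eq:inexact}, $\bar\z_t$ follows GD on $f_0$ with gradient errors at most $2\ell\norm{\bu_t^{(1)}}$.

The first block has at most $L^2$ coordinates, so $\mathbb E\,\ell\norm{\bu_t^{(1)}}\le L/\sqrt d$. By Markov's inequality,
\[
\Xi:=2\eta\ell\sum_{t<T}\norm{\bu_t^{(1)}}\le d^{-1/4}
\]
except with probability $2L^3d^{-1/4}$. By Eq.~\eqref{eq:filter}, $\norm{\bu_t}\le\beta\le\alpha/4$ for all $t\le T$ except with probability $Te^{-\iota}\le1/d$. For large $d$, both events hold with probability at least $1-d^{-1/5}$.

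On these events, let $\Delta_t=\norm{\bar\z_t-\z_t}$. Linearizing around the reference trajectory and using property 3 of Lemma~\ref{lem:reference} gives
\[
\Delta_t\le d^{1/20}\Big(\Xi+\frac\eta2\sum_{i<t}\Delta_i^2\Big).
\]
Since $2L^2d^{-2/5}\le d^{-1/4}$ for large $d$, induction yields $\Delta_t\le2d^{-1/5}\le\alpha/4$ for all $t\le T$. Therefore
\[
\norm{\x_t-\x_0}\le\norm{\z_t-\z_0}+\Delta_t+\norm{\bu_t}\le\alpha\qquad(t\le T).
\]
So $T_\alpha>T$, and property 2 gives the stated bound.
\end{proof}

\end{document}
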